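# Randomized online routing and searching with optimal dependence on the number of potential targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the online routing and searching problem of Shiri and Tozan, in which a team must find a target hidden at one of $\lambda$ given vertices of an undirected graph with $k$ unknown blocked edges. Against an oblivious adversary, they placed the optimal expected competitive ratio between $\max\{\lambda,k+1\}$ and $2(k+\lambda)-1$. We narrow this interval to $[\lambda+k,\lambda+2k]$. The upper bound is achieved on arbitrary graphs by a polynomial-time solution that does not know $k$, and it is asymptotically optimal when $k=o(\lambda)$. It beats the deterministic ratio for all $\lambda\ge2$. It also beats the bound obtainable from published results on the Canadian Traveler Problem when $\lambda>(\sqrt2-1)(k+1)$. We show that $\lambda+2k$ is exactly optimal among solutions that travel out and back along cheapest paths. Finally, we give a solution with ratio $\lambda+k+O(\min\{\lambda,\sqrt k\})$ on bouquets of apex trees with arbitrary costs, which is asymptotically optimal on that class.

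**Keywords** Competitive analysis · Randomized solutions · Online blocked edges · Routing · Searching

## 1 Introduction

A rescue team entering a damaged region may know neither where the victim is nor which roads are usable. Shiri and Tozan (2022) modeled this situation as the *Online Routing and Searching Problem with $k$ blocked edges* ($k$-ORSP). They showed that randomization nearly halves the competitive ratio when all roads are usable, but their guarantees lose this advantage once a single road is blocked. In this paper, we show that the entire saving of $\lambda-1$ can be kept under any number of blockages.

The input is a connected undirected graph $G=(V,E)$ with traveling costs $d_e\ge0$, a source $v_s$, and a set $V^t\subseteq V\setminus\{v_s\}$ of $\lambda$ potential targets with search costs $s_v\ge0$. A set $B\subseteq E$ of $k$ edges is blocked, and $G-B$ is connected. The search-and-detection team (SDT) starts at $v_s$ without knowing $B$, $k$, or the target vertex $v_*\in V^t$. It learns that an edge is blocked on visiting one of its ends. It learns whether $v=v_*$ by visiting $v$ and paying $s_v$. The objective is to minimize the cost paid until $v_*$ has been searched. Table 1 collects the notation.

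**Table 1** Notation

| Notation | Description |
|---|---|
| $v_s$, $v_*$ | source vertex, target vertex |
| $V^t$, $\lambda$ | potential targets and their number |
| $B$, $k$ | blockages and their number |
| $F\subseteq B$ | blockages disclosed so far |
| $o_v(F)$ | cost of a cheapest $v_s$–$v$ path in $G-F$, plus $s_v$ |
| $o_v=o_v(B)$ | true operational cost of $v$ |
| $o_*=o_{v_*}$ | offline optimal cost |

The adversary is oblivious, i.e., $B$ and $v_*$ are fixed before any random choice is made. A solution has expected competitive ratio at most $c$ on a set of instances if its expected cost is at most $c\,o_*$ on each of them. We write $R(k,\lambda)$ for the infimum of the ratios achievable on the instances with $k$ blockages and $\lambda$ potential targets.

Sec. 1.1 reviews related work and Sec. 1.2 states our contributions. Sec. 2 contains the lower bounds and the main solution. Sec. 3 gives a solution that also randomizes its routes. We summarize the results in Sec. 4 and conclude in Sec. 5.

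### 1.1 Previous Studies

The closest work is Shiri and Tozan (2022). They proved that their Lowest-Cost-Search (LCS) attains the optimal deterministic ratio $2(k+\lambda)-1$. For their randomized Similar-Costs-Search (SCS), they gave the optimal ratio $\lambda$ when $k=0$ and the bound $(k+\lambda-1)(1+\lambda)+1$ in general. They concluded that

$$\max\{\lambda,k+1\}\le R(k,\lambda)\le2(k+\lambda)-1,$$

and asked both for a better upper bound and for the exact value.

#### 1.1.1 Online routing problems with blockages

With one potential target and no search cost, the $k$-ORSP is the $k$-Canadian Traveler Problem ($k$-CTP), which originates in Papadimitriou and Yannakakis (1991). Westphal (2008) obtained the optimal deterministic ratio $2k+1$ by returning to the source after each blockage, and proved the randomized lower bound $k+1$. That bound is attained on graphs formed by disjoint paths (Bender and Westphal 2015; Shiri and Salman 2019).

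Demaine et al. (2021) studied apex trees whose paths have equal or nearly equal costs. For arbitrary graphs, they gave the ratio $(1+\frac{\sqrt2}{2})k+\sqrt2$ in pseudo-polynomial time. Recent work gives sublinear ratios on unit-weighted outerplanar graphs (Beaudou et al. 2024) and unit-weighted solid grids (Bergé et al. 2026).

Results for the $k$-CTP transfer to the $k$-ORSP as follows. Attach a new vertex $v'$ to each $v\in V^t$ by an edge of cost $s_v$. Join $v'$ to a new destination by an edge of cost zero, which is blocked unless $v=v_*$. The SDT simulates a traveler in this graph, searching $v$ when the traveler first visits $v'$. There are $k+\lambda-1$ blockages, so the result of Demaine et al. yields

$$R(k,\lambda)\le\Big(1+\tfrac{\sqrt2}{2}\Big)(k+\lambda-1)+\sqrt2. \tag{1}$$

We use (1) for comparison only.

#### 1.1.2 Online searching problems

Angelopoulos et al. (2019) proved the sharp bound $(n+1)/2$ for randomized expanding search with $n$ hiding vertices. This is the counterpart of the ratio $\lambda$, and it also assumes that all distances are known.

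Our solutions use three known randomization devices. Ranking items by combining their weights with independent uniform variables comes from sequential Poisson sampling (Ohlsson 1998) and priority sampling (Duffield et al. 2007). Geometric thresholds with a random offset are classical in linear search (Beck and Newman 1970; Kao et al. 1996). Choosing between a depth-first order and its reverse is classical in search games on trees (Gal 1979).

### 1.2 Our Contributions

Our main result is a solution with ratio $\lambda+2k$ on arbitrary graphs (Theorem 2.1). It extends the optimal ratio $\lambda$ of Shiri and Tozan to every $k$, and answers their first question for all $\lambda\ge2$. It is smaller than (1) exactly when $\lambda>(\sqrt2-1)(k+1)$. For smaller $\lambda$, we do not improve (1) on arbitrary graphs.

We raise the lower bound to $\lambda+k$ (Lemma 2.2), so the coefficient of $\lambda$ in our bound is optimal. The coefficient of $k$ is optimal in two restricted senses. No cheapest-path solution, a class containing the LCS and the SCS, beats $\lambda+2k$ (Lemma 2.3). Moreover, a solution that does not know $k$ cannot guarantee $\lambda+ck$ for all $k\ge0$ with $c<2$ (Lemma 2.4).

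Our second solution halves the charge for a structurally defined set of blockages (Theorem 3.1). On bouquets of apex trees, which include our lower-bound graphs, it is within an additive $6\min\{\lambda,\sqrt{2k}\}$ of optimal (Corollary 3.1).

## 2 Randomized online solutions on arbitrary graphs

We first prove three lower bounds on a common graph. We then present the main solution.

### 2.1 Lower bounds

We use the graph underlying the deterministic lower bound of Shiri and Tozan (2022), with different costs. For $\epsilon\ge0$, the graph $G_\epsilon$ consists of the paths

$$v_s-u_{ij}-v_j\qquad(0\le i\le k,\ 1\le j\le\lambda).$$

The edge $(v_s,u_{ij})$ costs $1+i\epsilon$. The other edges and all searches cost zero. We call $\{v_j,u_{0j},\dots,u_{kj}\}$ *branch $j$*.

In *scenario $(j,i)$*, the target is $v_j$ and the $k$ edges $(u_{i'j},v_j)$ with $i'\ne i$ are blocked. The graph remains connected, and $o_*=1+i\epsilon$.

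We regard a randomized solution as a distribution over deterministic ones. We may assume that these detect the target in every scenario considered.

**Lemma 2.1** *Fix a deterministic solution. In scenario $(j,i)$, let $X_j$ be the number of branches entered before branch $j$. Let $Y_{ji}$ be the number of vertices $u_{i'j}$, $i'\ne i$, visited before $u_{ij}$. Then:*

*(a) $X_j$ does not depend on $i$, and the average of $X_1,\dots,X_\lambda$ is at least $(\lambda-1)/2$.*

*(b) For each $j$, the numbers $Y_{j0},\dots,Y_{jk}$ are distinct.*

*(c) The cost in scenario $(j,i)$ is at least $2X_j+2Y_{ji}+1$.*

*Proof* (a) Before entering the branch of the target, the SDT sees no blockage and has no successful search. Hence $X_j$ does not depend on $i$. For $j\ne j'$, the walks with targets $v_j$ and $v_{j'}$ agree until one of these two branches is entered. If this is branch $j$, then $X_{j'}>X_j$. Thus the $X_j$ are distinct non-negative integers, which gives the bound on their average.

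(b) Scenarios $(j,i)$ and $(j,i')$ differ only on the edges $(u_{ij},v_j)$ and $(u_{i'j},v_j)$. In neither scenario can $v_j$ be reached before one of $u_{ij},u_{i'j}$ is visited. The walks therefore agree until such a visit. If it is to $u_{ij}$, then $Y_{ji'}>Y_{ji}$.

(c) Each branch counted by $X_j$ must be entered from and left through $v_s$. The same holds for each vertex counted by $Y_{ji}$. Each of these excursions costs at least 2, and reaching $u_{ij}$ costs at least 1 more. □

**Lemma 2.2** *No randomized solution has expected competitive ratio less than $\lambda+k$, even if it knows $k$.*

*Proof* Take $\epsilon=0$ and choose $(j,i)$ uniformly. By Lemma 2.1(b), the mean of $Y_{ji}$ is at least $k/2$. By parts (a) and (c), every deterministic solution has expected cost at least $(\lambda-1)+k+1$. Since $o_*=1$, the claim follows from Yao's principle (Yao 1977). □

**Definition 2.1** A *cheapest-path solution* works in iterations. In each, it selects an unsought potential target $v$ by any rule, possibly randomized, and follows a cheapest $v_s$–$v$ path in $G-F$. It stops at the first blockage on that path, or reaches and searches $v$. Unless it has detected the target, it retraces its steps to $v_s$.

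**Lemma 2.3** *No cheapest-path solution has expected competitive ratio less than $\lambda+2k$.*

*Proof* Take $\epsilon>0$ and scenario $(j,k)$ with $j$ uniform. The path through $u_{kj}$ becomes a cheapest path to $v_j$ only after all $k$ blockages have been disclosed. Hence $Y_{jk}=k$. By Lemma 2.1, the expected cost is at least $\lambda+2k$, whereas $o_*=1+k\epsilon$. Let $\epsilon$ tend to 0. □

The next lemma shows that optimality without blockages has a price when $k$ is unknown. Bampis et al. (2022) studied trade-offs of a similar kind for the $k$-CTP with predictions.

**Lemma 2.4** *Suppose that a randomized solution does not know $k$ and has ratio at most $\lambda$ on instances without blockages. Then, for every $k\ge1$, its ratio on instances with $k$ blockages is at least $\lambda+k+1$.*

*Proof* Take $\epsilon>0$ and fix the random choices. Consider the instance on $G_\epsilon$ with target $v_j$ and no blockages. Up to and including its first entry into branch $j$, the walk is the same as in each scenario $(j,i)$. Its cost is at least $2X_j+1$, and at least $2X_j+1+\epsilon$ if that entry is not through $u_{0j}$.

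The offline cost is 1, and the average of $2X_j+1$ over $j$ is at least $\lambda$. The hypothesis therefore implies that, with probability one, this first entry is through $u_{0j}$ for every $j$.

Consequently, $Y_{j1},\dots,Y_{jk}$ are distinct positive integers, and their average is at least $(k+1)/2$. Choose $j$ uniformly and $i$ uniformly from $\{1,\dots,k\}$. By Lemma 2.1, the expected cost is at least $(\lambda-1)+(k+1)+1$, whereas $o_*\le1+k\epsilon$. Let $\epsilon$ tend to 0. □

### 2.2 Randomized solution with ratio $\lambda+2k$

One blockage can change the operational costs of all potential targets. The SCS responds by making a new random choice in each iteration. Our solution, *Random-Priority-Search* (RPS), instead gives each potential target one random number for the entire run. Its current operational cost is divided by this number, and the smallest quotient is served next. Disclosures only increase the quotients, so the true quotient of $v_*$ bounds every quotient that is ever selected.

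**Algorithm 1: RPS**

1. Draw independent numbers $U_v$, $v\in V^t$, uniformly from $(0,1]$.
2. Among the unsought potential targets, select $v$ minimizing $o_v(F)/U_v$.
3. Follow a cheapest $v_s$–$v$ path in $G-F$ until its next edge is blocked or $v$ is reached.
4. If $v$ is reached, search it, and stop if $v=v_*$.
5. Retrace the walk to $v_s$, add the disclosed blockages to $F$, and go to step 2.

Each iteration is stopped by a new blockage or searches a new vertex. There are thus at most $k+\lambda$ iterations, each requiring one single-source cheapest-path computation. The running time is $O((k+\lambda)(|E|+|V|\log|V|))$.

The following lemma shows that the cost of being stopped by a given blockage does not depend on the history of the run.

**Lemma 2.5** *Let $G'$ be a subgraph of $G$ containing $v_s$, and let $F\subseteq B$. Suppose that $e=(x,y)$ is the first blockage on a cheapest path from $v_s$ in $G'-F$, with $x$ preceding $y$. Then the part of the path before $e$ costs exactly*

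$$\min\{\operatorname{dist}_{G'-B}(v_s,x),\ \operatorname{dist}_{G'-B}(v_s,y)\}.$$

*Proof* Let $a$ be the cost of that part. Prefixes of cheapest paths are cheapest paths, so

$$a=\operatorname{dist}_{G'-F}(v_s,x)\le\operatorname{dist}_{G'-F}(v_s,y).$$

Since $F\subseteq B$, it follows that $a$ is at most the stated minimum. The part before $e$ contains no blockage, so also $a\ge\operatorname{dist}_{G'-B}(v_s,x)$. □

**Theorem 2.1** *For $e\in B$, let $a_e$ be the distance in $G-B$ from $v_s$ to the nearer end of $e$. On every instance of the $k$-ORSP, the expected cost of the RPS is at most*

$$\lambda\,o_*+2\sum_{e\in B}\min\{a_e,o_*\}.$$

*In particular, its expected competitive ratio is at most $\lambda+2k$.*

*Proof* The vertex $v_*$ is a candidate in every iteration, and $o_{v_*}(F)\le o_*$ because $F\subseteq B$. Write $U_*=U_{v_*}$. Whenever step 2 selects $v$, we have

$$\frac{o_v(F)}{U_v}\le\frac{o_{v_*}(F)}{U_*}\le\frac{o_*}{U_*}. \tag{2}$$

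We distinguish three kinds of iterations, and ignore those of cost zero.

- **Case 1. The iteration is stopped by $e\in B$.** This happens at most once for each $e$. By Lemma 2.5, the iteration costs $2a_e$, and $a_e\le o_v(F)$. Since $U_v\le1$, inequality (2) gives $U_*\le o_*/a_e$. This condition involves neither the selected vertex nor the iteration, and it has probability $\min\{1,o_*/a_e\}$. The expected cost charged to $e$ is therefore at most $2\min\{a_e,o_*\}$.

- **Case 2. The iteration searches $v\ne v_*$.** This happens at most once for each $v$. The path used is cheapest in $G-F$ and contains no blockage, so $o_v(F)=o_v$. The iteration costs at most $2o_v$, and (2) gives $U_*\le U_v\,o_*/o_v$. By independence,
$$\Pr\Big[U_*\le U_v\frac{o_*}{o_v}\Big]\le\mathbb E[U_v]\,\frac{o_*}{o_v}=\frac{o_*}{2o_v}.$$
The expected cost charged to $v$ is therefore at most $o_*$.

- **Case 3. The iteration searches $v_*$.** As in Case 2, $o_{v_*}(F)=o_*$. The SDT does not return, so the iteration costs $o_*$.

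Summing over the blockages, the $\lambda-1$ other potential targets, and the final iteration proves the theorem. □

### 2.3 Bounds on the optimal expected competitive ratio

**Corollary 2.1** *For all $k\ge0$ and $\lambda\ge1$,*

$$\lambda+k\le R(k,\lambda)\le\lambda+2k.$$

*The RPS is optimal among cheapest-path solutions. Among solutions that do not know $k$, no guarantee $\lambda+ck$ with $c<2$ holds for all $k\ge0$.*

*Proof* The interval follows from Lemma 2.2 and Theorem 2.1. The RPS is a cheapest-path solution, so the second claim follows from Lemma 2.3. A guarantee $\lambda+ck$ gives ratio $\lambda$ at $k=0$. Lemma 2.4 with $k=1$ then forces $c\ge2$. □

## 3 Randomized online solutions with randomized routes

By Lemma 2.3, further improvement requires leaving the class of cheapest-path solutions. However, taking a longer route to every potential target could increase the coefficient of $\lambda$. We therefore randomize the route only for the few vertices at which many attempts have failed.

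### 3.1 Simple blockages

**Definition 3.1** A *branch* is a component of $G-v_s$ together with its edges to $v_s$. A potential target is *solitary* if its branch contains no other potential target. A blockage is *simple* if it lies in the branch of a solitary vertex $v$ and on no cycle that avoids $v$. We denote the number of non-simple blockages by $k'$.

**Definition 3.2** The graph is a *bouquet of apex trees* if every branch contains exactly one potential target and $G-V^t$ is a forest.

In a bouquet of apex trees, every blockage is simple. The graph $G_\epsilon$ is such a bouquet.

Let $v$ be solitary. A *gate* of $v$ is an edge $g=(u,v)$ such that $u$ is reachable from $v_s$ in $G-v$. A *route through $g$* is a simple $v_s$–$v$ path whose last edge is $g$. Let $c_g(F)$ be $s_v$ plus the cost of a cheapest route through $g$ in $G-F$, or $\infty$ if there is none.

Fix a depth-first search of $G-v$ from $v_s$. The *gate list* of $v$ orders its gates $(u,v)$ by the time at which $u$ is first visited.

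**Lemma 3.1** *Let $e$ be a simple blockage in the branch of a solitary vertex $v$. There is a possibly empty interval of the gate list of $v$ such that a route through a gate $g$ contains $e$ if and only if $g$ lies in this interval.*

*Proof* If $e$ is on no route, take the empty interval. If $e$ is a gate, take $\{e\}$. Otherwise, $e$ is a bridge in the component of $G-v$ containing $v_s$. A route through $(u,v)$ contains $e$ exactly when $e$ separates $u$ from $v_s$ in that component. These vertices $u$ form the subtree below $e$ in the depth-first search tree, so their first visits are consecutive. □

### 3.2 Randomized solution with a smaller charge for simple blockages

We call the solution *Random-Threshold-Search* (RTS). It works in phases with increasing cost thresholds. The first threshold is 0. The others are $\exp(i+\xi)$ for $i=i_0,i_0+1,\dots$, where $\xi$ is drawn once, uniformly from $[0,1)$. The integer $i_0$ is chosen so that $\exp(i_0+1)$ is at most every positive edge or search cost.

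An *attempt* follows a route until it is blocked or its last vertex is searched. Unless the target is detected, the SDT then returns to $v_s$ and updates $F$. Each potential target is *light* or *heavy*, and $h$ counts the vertices made heavy so far.

**Algorithm 2: RTS**

Initially, all potential targets are light, $h=0$, and all counters $b_v$ are 0. Until the target is detected, perform the following phase for each threshold $\tau$ in turn.

1. Draw a fresh uniformly random order of $V^t$. Independently, toss a fair coin that decides whether gate lists are read forward or backward in this phase.
2. Take the vertices $v$ in the drawn order. While $v$ is unsought and $o_v(F)\le\tau$, do one of the following.
   - If $v$ is light, attempt a cheapest $v_s$–$v$ path in $G-F$. If the attempt is blocked and $v$ is solitary, increase $b_v$ by one. If now $b_v>h$, make $v$ heavy and increase $h$ by one.
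   - If $v$ is heavy, find its first gate $g$, in the reading direction, with $c_g(F)\le\tau$. Attempt a cheapest route through $g$ in $G-F$.

There are at most $k+\lambda$ attempts. Phases without attempts can be skipped, so the RTS runs in polynomial time. It does not use $k$.

If $o_*=0$, the target is found in the first phase at no cost. Assume henceforth that $o_*>0$. Every unblocked route to $v_*$ has operational cost at least $o_*$, and $o_{v_*}(F)\le o_*$ always holds. Hence the *final phase* is the first one whose threshold $T$ satisfies $T\ge o_*$. We have $T=o_*\exp(W)$ with $W$ uniform on $[0,1)$. All earlier thresholds are at most $T^-=T/\exp(1)$.

**Lemma 3.2** *For every $x\ge0$,*

$$x\big(\Pr[x\le T]+\Pr[x\le T^-]\big)\le o_*.$$

*Proof* For $x>0$, write $x=o_*\exp(z)$. The sum of the two probabilities is $\Pr[W\ge z]+\Pr[W\ge z+1]$. It equals 2 for $z\le-1$, equals $1-z$ for $-1\le z\le1$, and equals 0 for $z\ge1$. In every case, it is at most $\max\{1-z,0\}\le\exp(-z)$. □

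**Lemma 3.3** *Let $H=\min\{\lambda,\sqrt{2k}\}$. Throughout the run, $b_v\le h\le H$ for every $v\in V^t$.*

*Proof* The update rule preserves $b_v\le h$, and the $j$th vertex to become heavy has $b_v=j$. Different attempts are stopped by different blockages, so $1+\dots+h\le k$. Thus $h\le\sqrt{2k}$. Clearly, also $h\le\lambda$. □

**Theorem 3.1** *On every instance of the $k$-ORSP with $k'$ non-simple blockages, the expected cost of the RTS is at most*

$$\Big(\lambda+k+k'+6\min\{\lambda,\sqrt{2k}\}\Big)\,o_*.$$

*Proof* We begin with two observations.

First, an attempt toward $v$ stays in the branch of $v$. Apply Lemma 2.5 with $G'=G-v$ in the branch of a solitary vertex $v$, and with $G'=G$ in the other branches. It shows that an attempt stopped by $e$ costs $2\delta_e$, where $\delta_e$ depends only on the instance and on $e$. This also holds for a blocked gate $e=(u,v)$, with $\delta_e=\operatorname{dist}_{G-v-B}(v_s,u)$. In all cases, $\delta_e$ is at most the threshold of the phase in which the attempt is made.

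Second, the order and the coin of the final phase are independent of $T$. Suppose that an event $A$ can occur before the final phase only if $x\le T^-$. Suppose also that it can occur in the final phase only if $x\le T$ and a fixed condition of probability $1/2$ on that order and coin holds. Then Lemma 3.2 gives

$$2x\Pr[A]\le2x\Big(\Pr[x\le T^-]+\tfrac12\Pr[T^-<x\le T]\Big)\le o_*. \tag{3}$$

We now assign each attempt to the first of the following cases that applies.

- **Case 1. It is a blocked attempt toward $v_*$, while $v_*$ is solitary and light.** By Lemma 3.3, there are at most $H$ such attempts. Each costs at most $2o_{v_*}(F)\le2o_*$.

- **Case 2. It searches a heavy vertex.** There are at most $H$ such attempts, each costing at most $2T$.

- **Case 3. It searches a light vertex $v$.** Its path is cheapest in $G-F$ and unblocked, so its operational cost is $o_v$. If $v=v_*$, the attempt costs $o_*$. Otherwise, it costs at most $2o_v$, and in the final phase it requires $v$ to precede $v_*$ in the order. By (3) with $x=o_v$, each $v\ne v_*$ contributes at most $o_*$ in expectation.

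- **Case 4. It is stopped by a non-simple blockage $e$.** This happens at most once for each $e$ and requires $\delta_e\le T$. By Lemma 3.2, the expected contribution of $e$ is at most $2o_*$.

- **Case 5. It is stopped by a simple blockage $e$.** Again, this happens at most once for each $e$. Let $v$ be the solitary vertex in the branch of $e$. If $v\ne v_*$, such an attempt in the final phase requires $v$ to precede $v_*$.

  If $v=v_*$, then $v_*$ is heavy, since Case 1 does not apply. Fix an optimal route, with gate $g_*$. It avoids $e$, so $g_*$ lies outside the interval given by Lemma 3.1. Throughout the final phase, $c_{g_*}(F)\le o_*\le T$, so no gate after $g_*$ in the reading direction is selected. The attempt therefore requires that interval to precede $g_*$, which holds for at most one outcome of the coin.

  In both situations, (3) with $x=\delta_e$ bounds the expected contribution of $e$ by $o_*$.

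Cases 3 to 5 contribute at most $(\lambda+2k'+(k-k'))\,o_*$. Since $\mathbb E[T]=(\exp(1)-1)\,o_*$, Cases 1 and 2 contribute at most $2\exp(1)Ho_*\le6Ho_*$. The theorem follows. □

**Corollary 3.1** *On bouquets of apex trees with arbitrary non-negative costs, the optimal expected competitive ratio lies between $\lambda+k$ and $\lambda+k+6\min\{\lambda,\sqrt{2k}\}$. On this class, it is therefore $(1+o(1))(\lambda+k)$ as $\lambda+k\to\infty$.*

*Proof* The proof of Lemma 2.2 uses a graph in this class. The upper bound is Theorem 3.1 with $k'=0$. □

For $\lambda=1$, this gives the ratio $k+7$ for the $k$-CTP whenever deleting the destination leaves a forest. No assumption on path costs and no knowledge of $k$ is needed.

## 4 Summary of competitive analysis results

Table 2 lists the lower bounds (LB) and upper bounds (UB) for randomized solutions. Both of our solutions run in polynomial time without knowing $k$. The lower bounds in the last three rows hold even when $k$ is known.

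**Table 2** Summary of results

| Setting | LB | UB | Solution |
|---|---|---|---|
| Arbitrary graphs, earlier work | $\max\{\lambda,k+1\}$ | $2(k+\lambda)-1$, and (1) | LCS; Demaine et al. |
| Arbitrary graphs | $\lambda+k$ | $\lambda+2k$ | RPS |
| Arbitrary graphs, cheapest-path solutions | $\lambda+2k$ | $\lambda+2k$ | RPS |
| Bouquets of apex trees | $\lambda+k$ | $\lambda+k+6\min\{\lambda,\sqrt{2k}\}$ | RTS |

For $k=o(\lambda)$, the earlier bounds differed by a factor of about $1.707$. The new bounds differ by a factor of $1+o(1)$.

## 5 Conclusions and future research

We showed that the optimal expected competitive ratio of the $k$-ORSP is $\lambda+\Theta(k)$. Each potential target contributes exactly one unit to our upper bound, however the blockages change the distances. We also found the exact ratio of cheapest-path solutions and the asymptotic ratio on bouquets of apex trees.

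The exact value of $R(k,\lambda)$ on arbitrary graphs remains open. Its case $\lambda=1$ contains the open problem of the randomized $k$-CTP. By Lemma 2.4, a solution attaining $\lambda+k$ for every $k$ would have to be told $k$. A natural next question is whether $\lambda+k+o(k)$ is achievable on arbitrary graphs, or at least on planar graphs.
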